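# Constant-Factor Scheduling of Independent Stochastic Jobs on Uniform Machines with Distributional Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-clairvoyant scheduling on uniformly related machines when job sizes are independent random variables and an oracle predicts their distributions. The benchmark is the best adaptive policy that knows the true distributions and may preempt and migrate jobs freely. Given accurate predictions, we compute in polynomial time a policy that only kills and restarts jobs, and whose expected makespan is within a constant factor of this benchmark. The same policy is within a constant factor for every monotone symmetric norm of the completion times. The distributions may be arbitrary with finite means, and $O(n\log n)$ samples of each of the $n$ jobs suffice. To our knowledge, the best earlier makespan guarantee for general distributions on $m$ machines was $O(\log m)$. If the predicted distributions are off by an unknown factor $\eta$ in size, we obtain the makespan ratio $O(\min\{\eta^2,\log m\})$, and we prove a lower bound of $\Omega(\min\{\eta^2,\log m/\log\log m\})$.

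## Introduction

A scheduler that does not know job sizes cannot tell which jobs deserve its fast machines. Shmoys, Wein, and Williamson (1995) showed that the best deterministic competitive ratio for makespan on $m$ uniformly related machines is $\Theta(\log m)$ when jobs may be restarted. Zhao, Li, and Zomaya (2022) supplied the scheduler with a predicted size for each job and obtained $O(\min\{\log\eta,\log m\})$, where $\eta$ is the largest multiplicative error. They asked for lower bounds that would explain how much predictions can achieve.

A largest error says little about a predictor. Some jobs are nearly deterministic, while others are usually short and occasionally enormous. A predictor can report this by giving a distribution for each job. The question is then how well any scheduler can do with that information, and whether an efficient one can match it.

We answer this question up to constant factors for independent sizes. The usual comparison with a clairvoyant schedule cannot do so, because even the best policy may lose a factor $\Omega(\log m/\log\log m)$ against that schedule (Theorem 4). We therefore need a lower bound that accounts for the time a policy spends discovering which jobs are large. Our contributions, all for independent sizes, are as follows.

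1. A linear program that bounds the number of jobs left unfinished by every adaptive preemptive policy, with an exponential tail. (Theorem 1)
2. One restart policy that is within $O(\eta^2)$ of the best preemptive policy for all monotone symmetric norms at once, when the error $\eta$ is known. Accurate predictions, or $O(n\log n)$ samples per job, give a constant ratio. (Theorem 2 and Corollary 11)
3. The makespan ratio $O(\min\{\eta^2,\log m\})$ when $\eta$ is unknown. (Theorem 3)
4. A lower bound showing that, for distributional predictions, the factor $\eta^2$ is necessary when $m$ is large. (Theorem 4)

## Preliminaries

### Problem Definition

There are $m\ge2$ machines $M_1,\dots,M_m$ with speeds $s_1\ge\dots\ge s_m>0$, and $n$ jobs, all ready at time 0. Their sizes $P_1,\dots,P_n$ are independent positive random variables with finite means. We write $G_j(x)=\Pr[P_j>x]$. At any moment, a machine runs at most one job and a job runs on at most one machine.

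A *policy* learns about the sizes only by observing completions, and it may be randomized. A *preemptive policy* keeps the work done on an interrupted job and may resume it on any machine. A *restart policy* loses that work. A preemptive policy can simulate any restart policy without delaying a completion.

We assume $n\ge3$. For smaller $n$, running the jobs on $M_1$ meets all our upper bounds. Logarithms are to base 2.

### ML Oracle and Prediction Error

The oracle gives a finitely supported distribution on $(0,\infty)$ for each job, with tail $\hat G_j$. The prediction has *error at most* $\eta\ge1$ if, for all $j$ and $x\ge0$,

$$G_j(\eta x)\le2\hat G_j(x)+\tfrac1n,\qquad \hat G_j(\eta x)\le2G_j(x)+\tfrac1n .$$

For point masses this is the error of (Zhao, Li, and Zomaya 2022). Comparing tails in both size and probability follows (Moseley et al. 2025). Error 1 still permits inaccurate probabilities, which lets us learn the prediction from samples.

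Our algorithms multiply the predicted sizes by a factor $\lambda$ and work with the tails $H_j(x)=\hat G_j(x/\lambda)$. If $\lambda\ge\eta$, then

$$G_j(x)\le2H_j(x)+\tfrac1n,\tag{1}$$

$$H_j(x)\le2\Pr[\lambda\eta P_j>x]+\tfrac1n.\tag{2}$$

### Performance Evaluation

Let $C=(C_1,\dots,C_n)$ be the completion times. Let $f$ be a norm that is invariant under permutations and monotone on nonnegative vectors. Examples are makespan, total completion time and all $\ell_p$ norms. Define $\mathrm{OPT}_f$ as the infimum of $\mathbb E f(C)$ over all preemptive policies, which may depend on the true distributions and use unlimited computation. We write $\mathrm{OPT}_{\max}$ for makespan.

Two elementary facts will be used. First, with $\bar P=\mathbb E\max_jP_j$ and $e_1=(1,0,\dots,0)$,

$$f(e_1)\,\bar P/s_1\le \mathrm{OPT}_f.\tag{3}$$

Second, for a nonnegative vector $x$ and an integer $q\ge1$,

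$$f\big((x_{\lceil i/q\rceil})_{i\le n}\big)\le q\,f(x).\tag{4}$$

To see (4), split the coordinates by their residue modulo $q$. Each part is dominated by a permutation of $x$.

### Related Results

For exponential sizes on uniform machines, Weiss and Pinedo (1980) found optimal preemptive policies. Crutchfield et al. (2008) gave doubly logarithmic approximations for memoryless jobs on unrelated machines. For general distributions, Megow and Vredeveld (2014) gave a 2-approximation for preemptive weighted completion time on identical machines.

The closest makespan result is the constant approximation of Eberle et al. (2023) on related machines; see also (Alemán Espinosa et al. 2026). Their adaptive benchmark never interrupts a job, so it cannot test jobs on slow machines and promote the survivors. Our benchmark can. It also includes the algorithms of (Shmoys, Wein, and Williamson 1995) and (Zhao, Li, and Zomaya 2022). With accurate distributions, our policy therefore inherits their guarantees in expectation, up to a constant.

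We use one published scheduling result, and only in Theorem 3. There is a deterministic non-clairvoyant restart algorithm whose makespan is $O(\log m)$ times the clairvoyant non-preemptive optimum (Shmoys, Wein, and Williamson 1995). That optimum is at most twice the clairvoyant preemptive optimum (Woeginger 2000).

Several ingredients are adapted from earlier work:

- Restart cascades appear in (Shmoys, Wein, and Williamson 1995; Harchol-Balter 2002), and geometric machine groups in (Im et al. 2018).
- Decoupling independent processes by prices goes back to (Whittle 1988).
- Random initial delays come from (Leighton, Maggs, and Rao 1994).
- Our handling of very large sizes follows (Kleinberg, Rabani, and Tardos 2000).
- Ibrahimpur and Swamy (2020) analyze expected norms through order statistics.
- The speed hierarchy in Theorem 4 resembles those of (Shmoys, Wein, and Williamson 1995; Gupta, Kumar, and Singla 2021).

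## Scheduling Algorithms with Distributional Predictions

### Algorithm Overview

Each job receives a *plan*: a list of attempts with growing work limits on increasingly fast machines. A linear program chooses the plans. It limits the length of each plan and the expected load of each machine group, and it minimizes the expected number of unfinished jobs.

There are two difficulties. First, the usual relaxation argument bounds only the expected number of jobs that a policy leaves unfinished. That number can be large even when the policy almost always finishes everything. We use a product potential to obtain a much stronger bound.

Second, there are about $\log m$ groups, and using them one after another would lose that factor. We run them concurrently with random delays. The groups grow geometrically, so their overload probabilities form a convergent series.

### A Linear Program over Plans

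Let $K$ be the largest integer with $2^{K+1}-1\le m$. For $0\le k\le K$, *group* $k$ consists of the $2^k$ machines with indices $2^k,\dots,2^{k+1}-1$. Our policies treat them all as having speed $\sigma_k=s_{2^{k+1}-1}$. A faster machine does the same work earlier and then idles.

Fix a horizon $T>0$. Put $x_0=0$ and $x_a=2^{a-1}\sigma_KT/n$ for $a\ge1$. Let $A$ be the largest index with $x_A\le8s_1T$.

A *plan* is a sequence of groups $\pi=(k_1\ge\dots\ge k_d)$ with $0\le d\le A$. Attempt $a$ has work limit $x_a$ and duration $x_a/\sigma_{k_a}$. We require the durations, each rounded up to a multiple of $T/A$, to sum to at most $18T$. The predicted load and failure probability of job $j$ under $\pi$ are

$$\ell_{jk}(\pi)=\sum_{a:\,k_a=k}\frac{x_a}{\sigma_k}H_j(x_{a-1}),\qquad q_j(\pi)=H_j(x_d).$$

The program $\mathrm{LP}(T)$ chooses a probability distribution $\xi_j$ over plans for each job:

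$$u(T)=\min\sum_{j,\pi}\xi_{j\pi}\,q_j(\pi)\quad\text{subject to}\quad\sum_{j,\pi}\xi_{j\pi}\,\ell_{jk}(\pi)\le128\cdot2^kT\quad(0\le k\le K).$$

The empty plan makes it feasible. Plans are paths in an acyclic network whose nodes record the attempt, the group and the rounded length so far. There are $O(A^2(K+1))$ nodes, and all coefficients are additive along paths. Hence $\mathrm{LP}(T)$ is a flow program of polynomial size, and path decomposition recovers the distributions $\xi_j$.

**Theorem 1 (Lower bound for adaptive policies).** *Consider independent positive sizes whose tails $F_j$ satisfy $H_j\le2F_j+1/n$. Under any preemptive policy, the number $N$ of jobs unfinished at time $T$ satisfies*

$$\mathbb E\,2^{-N}\le\exp\big(-(u(T)-1)/4\big).$$

### Scheduling with a Known η

Algorithm 1 executes a collection of plans once. All $n$ jobs take part. A job that finished earlier has a known size, so the machines simulate it by idling.

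> **Algorithm 1: Trial**
>
> **Require:** a horizon $T$, an integer $r\ge0$, a plan for each job, and a stretch $z$.
>
> 1. Set $w_k=2^{-k/4}zT$ and $\kappa_k=2^{5k/4-r}T$.
> 2. Merge the attempts of job $j$ in group $k$ into one *visit*. Its time limit $t_{jk}$ is the largest of their durations.
> 3. Draw independent uniform delays $\Delta_j\in[0,zT]$. From time $\Delta_j$, give the visits of job $j$ consecutive windows of lengths $t_{jk}+w_k$.
> 4. When a window opens, its job joins the first-come-first-served queue of the group, unless it has left the trial. Free machines serve this queue.
> 5. A visit runs the job from scratch for at most $\min\{t_{jk},\kappa_k\}$ time. The job leaves the trial if it completes. It also leaves if it is *cut*, meaning stopped after $\kappa_k<t_{jk}$ time.
> 6. If a job has waited $w_k$ in the queue of group $k$ without starting, **abort** the trial.

A job *survives* its plan if its visits, executed in isolation under step 5, do not complete it. Survival does not depend on the delays or the stretch. After a trial that does not abort, only survivors can be unfinished.

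Put $\Lambda=274$ and $z_0=8\Lambda$. Since $\sum_k2^{-k/4}<7$, a trial with $z\ge z_0$ lasts at most $zT+18T+7zT\le9zT$.

For $r\ge0$ with $2^{r+1}<n$, let $T_r$ be the smallest integer power of two with $u(T_r)\le2^{r+1}$. For larger $r$, put $T_r=0$. Thus $T_0\ge T_1\ge\cdots$. We have $u(T)=n$ when $8s_1T$ is below every scaled predicted size, and $u(T)=0$ when $x_1$ is above all of them. So these horizons exist and can be found in polynomial time.

> **Algorithm 2: Scheduling with known error**
>
> 1. Scale the predictions by $\lambda=\eta$ and compute the horizons $T_r$.
> 2. For each distinct positive horizon $T$, in increasing order, run one *phase*:
>    - Let $r$ be the smallest index with $T_r=T$.
>    - Draw the plans independently from an optimal solution of $\mathrm{LP}(T)$.
>    - With these plans, run trials with $z=z_0,2z_0,4z_0,\dots$ until one does not abort.
> 3. Run the unfinished jobs to completion on $M_1$.

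**Theorem 2 (Performance bound for Algorithm 2).** *Suppose the sizes are independent and the prediction has error at most a given $\eta$. Algorithm 2 is a restart policy whose plans are computable in polynomial time. For every monotone symmetric norm $f$, it satisfies*

$$\mathbb E f(C)=O(\eta^2)\cdot\mathrm{OPT}_f ,$$

*where the hidden constant is absolute.*

### Scheduling with Unknown η

For makespan, we can search over the scale and the stretch together. Multiplying both the predicted sizes and the horizon by $\lambda$ leaves the linear program unchanged, so one solution serves all scales.

> **Algorithm 3: Scheduling with unknown error**
>
> Compute $T_0$ from the unscaled predictions. Define the policy *Search*, which works in rounds $i=0,1,2,\dots$:
>
> - For all integers $\alpha,\beta\ge0$ with $\alpha+3\beta=i$, run a trial with scale $\lambda=2^\alpha$, horizon $\lambda T_0$, index $r=0$ and stretch $z_04^\beta$. Plans are drawn once for each scale.
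> - Then run the unfinished jobs one after another on $M_1$ for $2^iT_0$ time.
>
> First complete one job on $M_1$, and let $t_0$ be its running time. For $i=0,1,2,\dots$, run *Search* from its beginning for $2^it_0$ time, always with the same random choices. After each such run, do the same with the algorithm of (Shmoys, Wein, and Williamson 1995). Stop when all jobs are finished.

**Theorem 3 (Performance bound for Algorithm 3).** *For independent sizes and a prediction with error at most $\eta$, Algorithm 3 has expected makespan $O(\min\{\eta^2,\log m\})\cdot\mathrm{OPT}_{\max}$ without knowing $\eta$.*

The logarithmic dependence on the error that holds for point predictions does not extend to distributions.

**Theorem 4 (Lower bound in the error).** *Let $h\ge2$ be an integer, $\eta^2\ge h$ and $m\ge(2h)^{5h}$. There are $m$ machines and a prediction with the following property. For every preemptive policy chosen from these data, some independent sizes with prediction error at most $\eta$ force expected makespan at least $(h/30)\,\mathrm{OPT}_{\max}$.*

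*On the same machines, there are i.i.d. sizes for which $\mathrm{OPT}_{\max}$ is at least $h/30$ times the expected clairvoyant optimum.*

## Analysis

We begin with Theorem 1. Fix $T$, and let $Q_j$ denote the sizes with tails $F_j$. By linear programming duality, there are prices $y_0,\dots,y_K\ge0$ such that, with $Y=T\sum_k2^ky_k$,

$$u(T)=\sum_j\min_\pi\Big(q_j(\pi)+\sum_ky_k\ell_{jk}(\pi)\Big)-128Y.\tag{5}$$

Let $\varphi_k=\min_{k'\le k}y_{k'}/\sigma_{k'}$. This is the lowest price per unit of work among groups $0,\dots,k$, and it is nonincreasing in $k$.

Call a sequence $(k_1,\dots,k_d)$ in $\{0,\dots,K\}$ *admissible* if $\sum_{a\le d}x_a/\sigma_{k_a}\le4T$. It may be empty and need not be monotone. Define

$$v_j=\min_{\text{admissible}}\Big(\sum_{a=1}^d2x_a\varphi_{k_a}F_j(x_a)+F_j(x_{d+1})\Big).$$

We compare $v_j$ first with plans and then with adaptive policies.

**Lemma 5 (From sequences to plans).** *Each job $j$ has a plan $\pi$ with*

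$$q_j(\pi)+\sum_ky_k\ell_{jk}(\pi)\le2v_j+(1+17Y)/n .$$

*Proof.* Take a sequence attaining $v_j$, and put $k'_a=\max_{b\ge a}k_b$. Let $g(k)\le k$ be the smallest index attaining $\varphi_k$. The function $g$ is nondecreasing, so

$$\pi=\big(K,\ g(k'_1),\dots,g(k'_d)\big)$$

is nonincreasing. Admissibility gives $x_{d+1}\le8s_1T$, so $\pi$ has at most $A$ attempts.

The first attempt lasts $T/n$. Attempt $a+1$ has work limit $2x_a$, so the other attempts together last at most

$$\sum_a\frac{2x_a}{\sigma_{k'_a}}\le\sum_a\sum_{b\ge a}\frac{2x_a}{\sigma_{k_b}}\le\sum_b\frac{4x_b}{\sigma_{k_b}}\le16T.$$

Rounding adds at most $T$. Thus $\pi$ is a plan.

Since $y_kT\le Y$ for all $k$, the first attempt has priced load at most $Y/n$. Attempt $a+1$ has priced load

$$2x_a\varphi_{k'_a}H_j(x_a)\le2\cdot2x_a\varphi_{k_a}F_j(x_a)+2x_a\varphi_{k'_a}/n .$$

The last term is $1/n$ times the duration of the attempt times the price of its group. These terms sum to at most $16Y/n$. Finally, $q_j(\pi)\le2F_j(x_{d+1})+1/n$. Adding the bounds proves the lemma. □

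**Lemma 6 (Product bound).** *Every preemptive policy satisfies $\mathbb E\,2^{-N}\le\exp\big(24Y-\frac12\sum_jv_j\big)$.*

*Proof.* Condition on the random choices of the policy, so that it is deterministic. Give machine $M_i$ the *level* $\max\{0,\lfloor\log i\rfloor-1\}$. All levels are at most $K$. Level $k$ has at most $3\cdot2^k$ machines, each of speed at most $\sigma_k$.

*Records and charges.* For $a\ge1$, *block* $a$ of a job is the part of its work between $x_a/2$ and $x_a$. When a block has been fully processed, let $k_a$ be a median level of its work. Thus at least $x_a/4$ units were done on levels $\ge k_a$, and at least $x_a/4$ units on levels $\le k_a$.

The first property shows that the block took at least $x_a/(4\sigma_{k_a})$ time. Hence, up to time $T$, the *record* $(k_1,\dots,k_d)$ of every job is admissible.

Assign the block the charge $2x_a\varphi_{k_a}$. Value a unit of work on level $k$ at $y_k/\sigma_k$. By the second property, the charge is at most eight times the value of the block. All work done by time $T$ has value at most $3Y$. So the charges total at most $24Y$.

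*Inspections.* An observer exposes the sizes slightly ahead of the policy. At time 0, it checks for each job whether $Q_j>x_1$. If so, the job is *live*. Otherwise the observer learns $Q_j$ and retires the job.

A live job with a record of length $d$ is known to have $Q_j>x_{d+1}$. When its work reaches $x_{d+1}$, the observer extends the record, collects the charge of the new block, and checks whether $Q_j>x_{d+2}$. If not, it learns $Q_j$ and retires the job. Simultaneous inspections are ordered by job index, and none occurs after time $T$. The number of inspections is bounded.

No live job can complete before its next inspection, and the sizes of retired jobs are known. So past inspections determine the schedule up to the next one, including the job inspected and its new record. Given the past, independence implies that this job stays live with probability $p=F_j(x_{d+2})/F_j(x_{d+1})$.

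*Potential.* For a live job with record $\rho$ of length $d$, define

$$V_j(\rho)=\frac1{F_j(x_{d+1})}\min\Big(\sum_{a=d+1}^{d'}2x_a\varphi_{k_a}F_j(x_a)+F_j(x_{d'+1})\Big).$$

The minimum is over admissible extensions $(k_1,\dots,k_{d'})$ of $\rho$, including $\rho$ itself. Thus $0\le V_j\le1$. Let

$$\Phi=e^{-(\text{charges collected})}\prod_{j\text{ live}}\big(1-V_j/2\big).$$

After the checks at time 0, $\mathbb E\Phi=\prod_j(1-v_j/2)\le\exp(-\frac12\sum_jv_j)$.

Consider an inspection that extends $\rho$ to $\rho'$ and collects charge $c$. Put $\theta=pV_j(\rho')\in[0,1]$, with $\theta=0$ if $p=0$. By definition, $V_j(\rho)\le\min\{1,c+\theta\}$. In conditional expectation, the inspection replaces the factor $1-V_j(\rho)/2$ by $e^{-c}(1-\theta/2)$. We claim that

$$e^{-c}(1-\theta/2)\le1-\tfrac12\min\{1,c+\theta\}.$$

It suffices to check this for $c\le1-\theta$. There $1-\theta/2\ge(1+c)/2$ and $1-e^{-c}\ge c/(1+c)$. So $(1-\theta/2)(1-e^{-c})\ge c/2$, which is the claim. Hence $\Phi$ is a supermartingale.

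Every job that is live at the end is unfinished, and each factor of the product is at least $1/2$. So the final value of $\Phi$ is at least $e^{-24Y}2^{-N}$. Taking expectations proves the lemma. □

*Proof of Theorem 1.* Equation (5) and Lemma 5 give $u(T)\le2\sum_jv_j+1-111Y$. Therefore $\frac12\sum_jv_j\ge(u(T)-1)/4+24Y$. Apply Lemma 6. □

We now turn this into a bound for every norm. Define $\tau\in\mathbb R^n$ by $\tau_i=T_{\lfloor\log i\rfloor}$.

**Lemma 7 (Bound on the horizons).** *If the predictions are scaled by $\lambda\ge\eta$, then $f(\tau)\le224\,\lambda\eta\,\mathrm{OPT}_f$.*

*Proof.* Take any policy for the sizes $P_j$, with sorted completion times $C_{(1)}\ge\dots\ge C_{(n)}$. Stretching time by $\lambda\eta$ gives a policy for the sizes $\lambda\eta P_j$. By (2), Theorem 1 applies to it.

Fix $i$, let $r=\lfloor\log i\rfloor$, and suppose $T_r>0$. Then $u(T_r/2)>2^{r+1}$. So the number $N$ of jobs that the stretched policy leaves unfinished at time $T_r/2$ has $\mathbb E2^{-N}\le e^{-2^r/4}$. Markov's inequality gives

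$$\Pr[N\le2^r/4]\le(2/e)^{2^r/4}\le(2/e)^{1/4}<13/14.$$

If $N>2^r/4$, then $N\ge\lceil i/8\rceil$. Hence $\tau_i\le28\lambda\eta\,\mathbb EC_{(\lceil i/8\rceil)}$, and this also holds when $T_r=0$. By (4), symmetry and Jensen's inequality,

$$f(\tau)\le224\lambda\eta\,f(\mathbb EC_{(1)},\dots,\mathbb EC_{(n)})\le224\lambda\eta\,\mathbb Ef(C).\qquad\square$$

Next we analyze trials. In Lemmas 8–10, assume that (1) holds, that $u(T)\le2^{r+1}$, and that the plans are drawn independently from an optimal solution of $\mathrm{LP}(T)$.

Let $L_{jk}$ be the time job $j$ runs in group $k$ when its visits are executed in isolation. Let $S$ be the set of survivors. The variables $L_{jk}$ and the event $j\in S$ depend only on $P_j$ and the plan of job $j$. They are therefore independent across jobs.

**Lemma 8 (Bound on loads and survivors).** *We have $\sum_j\mathbb EL_{jk}\le\Lambda2^kT$ for every $k$, and $\mathbb E|S|\le8\Lambda2^r$.*

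*Proof.* Suppose job $j$ visits group $k$, and let $a$ be its last attempt in that group with $P_j>x_{a-1}$. The visit does at most $x_a$ work. Thus

$$L_{jk}\le\sum_{a:\,k_a=k}\frac{x_a}{\sigma_k}\mathbf 1[P_j>x_{a-1}].$$

By (1) and the constraints of the program, the total expectation is at most $256\cdot2^kT+18T\le\Lambda2^kT$.

A survivor either exceeds the last work limit of its plan or is cut. By (1), the expected number of the first kind is at most $2u(T)+1\le5\cdot2^r$. A job cut in group $k$ has $L_{jk}=\kappa_k$. So the expected number of the second kind is at most

$$\sum_k\Lambda2^kT/\kappa_k=\Lambda2^r\sum_k2^{-k/4}\le7\Lambda2^r.\qquad\square$$

**Lemma 9 (Bound on the abort probability).** *A trial with stretch $z\ge z_0$ aborts with probability $O(2^{-r/5}z^{-2})$.*

*Proof.* Divide $[0,9zT]$ into consecutive intervals of length $w_k/2$. There are at most $18\cdot2^{k/4}$ complete intervals. If group $k$ causes the abort, all its machines were busy during the preceding $w_k$ time. So they were busy throughout one such interval $I=[t,t+w_k/2)$.

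A visit that runs during $I$ waited at most $w_k$. Its window therefore opened in $[t-w_k-L_{jk},\,t+w_k/2]$. Let $X_j=\min\{L_{jk},w_k/2\}$ if the window of job $j$ for group $k$ is scheduled to open in that range, and let $X_j=0$ otherwise. These variables are independent. Being fully busy during $I$ before the abort requires

$$\sum_jX_j\ge2^kw_k/2.$$

Given $P_j$ and the plan, the opening time is uniform on an interval of length $zT$. Also $\min\{L,w/2\}(L+3w/2)\le2wL$. By Lemma 8,

$$\sum_j\mathbb EX_j\le2\Lambda2^kw_k/z\le2^kw_k/4.$$

Furthermore, using $\min\{a,b\}\le a^{4/5}b^{1/5}$,

$$X_j\le\min\{18T,\kappa_k\}\le18\cdot2^{k/4-r/5}\,T.$$

The variance of the sum is at most this bound times its mean. By Chebyshev's inequality, the probability for a fixed $I$ is at most

$$\frac{18\cdot2^{k/4-r/5}T\cdot2\Lambda2^kw_k/z}{(2^kw_k/4)^2}=576\,\Lambda\,2^{-k/2}\,2^{-r/5}z^{-2}.$$

Multiplying by $18\cdot2^{k/4}$ and summing over $k$ gives a convergent geometric series. □

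**Lemma 10 (Bound on the final jobs).** *For $r=0$, let $B=\sum_{j\in S}P_j$. Then $\mathbb EB=O(\bar P)$ and $\mathbb E[\,|S|\,B\,]=O(\bar P)$.*

*Proof.* By Markov's inequality, all sizes are at most $2\bar P$ with probability at least $1/2$. Consider the disjoint events that job $j$ alone exceeds $2\bar P$. Independence gives

$$\bar P\ge\tfrac12\sum_j\mathbb E\big[P_j\mathbf 1[P_j>2\bar P]\big].$$

Hence $\mathbb EB\le2\bar P\,\mathbb E|S|+2\bar P$. Independence across jobs also gives $\mathbb E[\,|S|B\,]\le(1+\mathbb E|S|)\,\mathbb EB$. Finally, $\mathbb E|S|\le8\Lambda$ by Lemma 8. □

*Proof of Theorem 2.* Let $Z$ be the largest stretch used in any phase. Different phases have different indices $r$. Summing Lemma 9 over $r$ gives $\Pr[Z>z]=O(z^{-2})$ for $z=z_0,2z_0,\dots$. Thus $\mathbb EZ^{3/2}=O(1)$.

Let $S_r$ be the survivor set of the phase with index $r$. Let $W$ be the least integer, at least 2, with $|S_r|\le W2^r$ in all phases. By Lemma 8 and independence, $\mathbb E2^{|S_r|}\le\exp(8\Lambda2^r)$. So for integers $v\ge2$,

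$$\Pr[W>v]\le\sum_{r\ge0}\big(e^{8\Lambda}2^{-v}\big)^{2^r}.$$

Thus $\mathbb EW^3=O(1)$, and Hölder's inequality gives $\mathbb E[ZW]=O(1)$.

A phase with horizon $T$ lasts at most $18ZT$, and the horizons are distinct powers of two. If $T_r>0$, the phase with horizon $T_r$ has index at most $r$ and ends by time $36ZT_r$. At that time, at most $W2^r$ jobs are unfinished. The same holds when $T_r=0$, since then $n\le2^{r+1}$.

Let $C'_j$ be the minimum of $C_j$ and the end of the last phase, and sort these values decreasingly. We claim that

$$C'_{(i)}\le36Z\,\tau_{i'},\qquad\text{where } i'=\lceil i/(2W)\rceil.$$

For $i'=1$, this holds because all phases end by time $36ZT_0$. For $i'\ge2$, we have $i>2W(i'-1)\ge W2^{\lfloor\log i'\rfloor}$, and the previous paragraph applies. By (4), $f(C')\le72\,ZWf(\tau)$.

The last phase has index 0. Only its survivors can have $C_j>C'_j$, and the difference is at most $B/s_1$. Therefore

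$$f(C)\le72\,ZWf(\tau)+f(e_1)\,|S_0|\,B/s_1.$$

Take expectations, and apply Lemma 7 with $\lambda=\eta$, Lemma 10 and (3). □

For $\eta=1$, the proof also determines the value of the best adaptive policy up to absolute constants:

$$\mathrm{OPT}_f=\Theta\big(f(\tau)+f(e_1)\bar P/s_1\big).$$

**Corollary 11 (Learning the prediction).** *Let the sizes be independent with arbitrary unknown distributions of finite mean, and let $0<\delta<1$. Draw $\nu=\lceil32n\ln(8n^2/\delta)\rceil$ independent samples of each size. With probability at least $1-\delta$, Algorithm 2 applied to the empirical distributions with $\eta=1$ satisfies $\mathbb Ef(C)=O(1)\cdot\mathrm{OPT}_f$ for every monotone symmetric norm $f$.*

*Proof.* Generate each sample as $\inf\{x:G_j(x)\le U\}$ with $U$ uniform on $(0,1)$. Then $\hat G_j(x)=R_j(G_j(x))$, where $R_j(g)$ is the fraction of these uniform variables below $g$.

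Let $g\le1$ be a positive multiple of $1/(4n)$. Chernoff's bounds give $g/2\le R_j(g)\le2g$ except with probability $2e^{-\nu/(32n)}$. There are $4n^2$ such pairs $(j,g)$, so all these bounds hold with probability at least $1-\delta$. By monotonicity, $R_j(g)\le2g+1/n$ and $g\le2R_j(g)+1/n$ for every $g\in[0,1]$. The prediction thus has error 1, and Theorem 2 applies. □

In particular, for independent sizes, preemption and migration gain only a constant factor over restarts.

*Proof of Theorem 3.* Round $i$ of *Search* lasts at most

$$2^iT_0+\sum_{\beta\ge0}9z_04^\beta\,2^{i-3\beta}T_0=O(2^iT_0).$$

Let $\lambda=2^\alpha$ satisfy $\eta\le\lambda<2\eta$. Lemma 7, applied to makespan and this scale, gives $\lambda T_0=O(\eta^2)\,\mathrm{OPT}_{\max}$.

Let $\beta^*$ be the first $\beta$ for which the trial at this scale would not abort. Lemma 9 gives $\Pr[\beta^*>\beta]=O(16^{-\beta})$, so $\mathbb E8^{\beta^*}=O(1)$. After that trial, the unfinished jobs have total size at most the quantity $B$ of Lemma 10.

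*Search* is therefore finished after any round $i\ge\alpha+3\beta^*$ with $2^iT_0\ge B/s_1$. Its makespan is $O(8^{\beta^*}\lambda T_0+B/s_1)$. By Lemma 10 and (3), the expectation is $O(\eta^2)\,\mathrm{OPT}_{\max}$.

The algorithm of (Shmoys, Wein, and Williamson 1995) has expected makespan $O(\log m)\,\mathrm{OPT}_{\max}$. In every realization, $t_0$ is at most the makespan of either policy. So the doubling in Algorithm 3 takes at most nine times the smaller of the two makespans. □

*Proof of Theorem 4.* Put $D=(2h)^5$ and $n=hD^{h-1}$. For $l=1,\dots,h$, pool $l$ has $m_l=hnD^{1-l}$ machines of speed $h^l$. The total is at most $2h^2D^{h-1}\le m$. Add the remaining machines to pool 1.

Each job independently draws a class $c_j\in\{1,\dots,h\}$ with $\Pr[c_j\ge l]=D^{1-l}$. It also has a fixed *mark* in $\{1,\dots,h\}$. Its size is $h^{c_j}$ if its class equals its mark, and $h^{c_j-1}$ otherwise. The prediction is the distribution of $h^{c_j-1/2}$. For every choice of marks, it has error at most $\sqrt h\le\eta$.

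*A policy that knows the marks.* Send each job through pools $1,2,\dots$, restarting it in each. Its time limit is 1 in the pool of its mark and $1/h$ elsewhere. No machine idles while a job waits for its pool.

Job $j$ completes in pool $c_j$ at the latest, and it runs for at most 2 time in total. It waits at pool $l$ only while that pool is full. The expected load of the pool is at most $nD^{1-l}$, so it is full for expected time at most $1/h$. The expected makespan is therefore at most 3.

*A policy that does not know the marks.* Draw the marks independently and uniformly. The sizes are then i.i.d., with

$$\Pr[P_j\ge h^l]\ge D^{1-l}/(2h),\qquad\Pr[P_j=h^h]=1/n.$$

Fix a policy and put $t=h/5$. Consider the run in which $P_j$ is replaced by $h^h$, while the other sizes and the random choices stay the same. Let $E_{jl}$ be the event that, in this run and by time $t$, at least $h^l/4$ of the first $h^l$ units of work on job $j$ are done in pools above $l$. This event is independent of $P_j$.

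If $P_j\ge h^l$, the actual run agrees with the modified one until job $j$ has received $h^l$ work. The pools above $l$ have total speed at most $2m_{l+1}h^{l+1}$. Hence

$$\sum_j\Pr[E_{jl}]\cdot\frac{D^{1-l}}{2h}\cdot\frac{h^l}4\le t\cdot2h^{l+2}nD^{-l}$$

for $l<h$, while $E_{jh}$ is empty. Summing over $l$ gives $\frac1n\sum_{j,l}\Pr[E_{jl}]\le16th^4/D\le1/8$.

Suppose a job $j$ of size $h^h$ finishes by time $t$ and no $E_{jl}$ occurs. For each $l$, at least $h^l/4$ of its work between $h^l/2$ and $h^l$ is then done at speed at most $h^l$. These ranges are disjoint, so the job takes at least $h/4>t$ time, a contradiction. Thus

$$\Pr[C_{\max}\le t]\le(1-1/n)^n+\frac1n\sum_{j,l}\Pr[E_{jl}]\le\frac1e+\frac18<\frac12 .$$

The expected makespan is at least $h/10$. This holds on average over the marks, so it holds for some fixed marks, and for those marks $\mathrm{OPT}_{\max}\le3$. This proves the first statement.

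For the second, take the i.i.d. sizes above. Every policy has expected makespan at least $h/10$. In each realization, the clairvoyant optimum is at most the makespan of the policy that knows the marks, so its expectation is at most 3. □

## Conclusion

For independent jobs on uniformly related machines, a linear program over restart plans, together with the expected largest size, determines the performance of the best adaptive preemptive policy up to a constant. One restart policy attains this performance for all monotone symmetric norms, and it can be learned from samples. Errors in the predicted distributions cost a factor $\Theta(\eta^2)$ in makespan when there are enough machines.

The constants are large and we have not tried to optimize them or evaluate the policy experimentally. Independence is used in both the lower bound and the analysis of the trials. It remains open whether a constant ratio for general distributions is possible on unrelated machines or with correlated sizes.
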